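# Sharp Growth Rates for Incrementally Certified Neural Network Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental certificates for an uncertain neural network (NN) feedback system guarantee that its trajectories approach one another. This paper determines how large the trajectories themselves can become when the unmodeled dynamics are time invariant and satisfy ordinary hard integral quadratic constraints (IQCs). The worst-case growth is $\log k$ under constant forcing, $k^{1/6}$ under a sinusoid of any irrational frequency, and $k^{\nu/(2\nu+4)}$ under almost every choice of $\nu$ frequencies. In every certified loop satisfying explicit nondegeneracy conditions, these rates are attained by finite-dimensional perturbations of arbitrarily small incremental gain. The results rest on general facts about time-invariant operators with finite incremental $\ell_2$ gain. Landau's sharp bound on linear step responses holds for nonlinear operators with the same constant. A system with two states can have an unbounded step response. For an arbitrary input, the worst-case peak at time $n$ is determined within a factor $O(\sqrt{\log n})$ by counting the input's approximate periods.

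## I. Introduction

The biases of an NN act as a persistent input to any loop containing it. When the loop also contains unmodeled dynamics, an equilibrium need not exist. Wang, Seiler, Dullerud, and Hu [1] therefore compare pairs of trajectories. They describe the uncertainty by incremental $\rho$-hard IQCs and derive scalable linear matrix inequalities (LMIs) for incremental convergence and incremental $\ell_2$ gain.

Two results in [1] concern individual trajectories. These are bounded if $\rho<1$ and the disturbance is zero [1, Thm. 3], and a time-varying perturbation can prevent their convergence [1, Thm. 4]. However, all the experiments in [1] use $\rho=1$, which is what a bound on incremental gain provides. It is natural to ask what the certificate says about a single trajectory when $\rho=1$ and the perturbation is *time invariant*.

Existing steady-state theory uses stronger hypotheses. Incremental asymptotic stability and related properties yield constant or periodic steady states [2], [3]. Incremental gain implies such state-space properties under reachability and observability assumptions [4], [5]. Almost periodic forcing has been treated for Lur'e systems with static nonlinearities [6], and IQC-based peak bounds use exponential weights [7]. With only time invariance and incremental gain, one can compare a periodic input with its shift by one period, as in [8]. The two outputs then differ by an $\ell_2$ sequence, but this bounds neither of them.

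The closest earlier results come from function theory. Fejér showed that a bounded analytic function can have unbounded Taylor partial sums, and Landau found their exact maximum [9], [10]. In system terms, an infinite-dimensional linear time-invariant (LTI) system of finite gain can have an unbounded step response, but the growth is at most logarithmic. To our knowledge, the corresponding nonlinear problem has not been studied. This paper makes three contributions.

- We prove Landau's bound for nonlinear time-invariant operators, and give nearly matching upper and lower peak bounds for every input.
- We find the sharp growth exponents for quasi-periodic inputs and attain them with finite-dimensional systems. Nonlinearity costs nothing for a step, but changes $\log k$ to $k^{1/6}$ for a sinusoid.
- We show that these are the exact worst-case rates of every nondegenerate NN loop certified by the LMI of [1].

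Section II states the problem. Sections III and IV give the operator bounds and the extremal systems, and Section V transfers them to NN loops. Section VI discusses their scope, and Section VII applies them to examples from [1]. Proofs are in the appendices.

## II. Problem Formulation

### A. Notation

The Euclidean norm is $|\cdot|$, and $\mathbb C^\nu$ is identified with $\mathbb R^{2\nu}$. For a sequence $u=(u_k)_{k\ge0}$, let $\|u\|_{[n]}^2=\sum_{k=0}^n|u_k|^2$. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm of a sequence or the spectral norm of a matrix. The delay is $Su=(0,u_0,u_1,\ldots)$. Constants $C$ may change between lines.

An operator $H$ has *gain at most* $\Gamma$ if $H0=0$ and
$$\|Hu-Hu'\|_{[n]}\le\Gamma\|u-u'\|_{[n]}\qquad\text{for all }u,u',n .$$
Thus gain always means incremental gain, and finite gain implies causality. The operator is *time invariant* if $HS=SH$. Let $\mathcal H$ be the class of time-invariant operators of gain at most one.

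An *$m$-state system* is an operator given by
$$\xi_{k+1}=f(\xi_k,u_k),\qquad y_k=F(\xi_k),\qquad \xi_0=0\in\mathbb R^m,$$
where $f$ and $F$ are globally Lipschitz and vanish at the origin. It is time invariant and strictly causal.

For $\theta\in\mathbb R^\nu$, let $\langle\theta\rangle$ be its sup-norm distance to $\mathbb Z^\nu$, and let $\mathbb T^\nu=\mathbb R^\nu/\mathbb Z^\nu$. The vector $\theta$ is *singular* if
$$Q^{1/\nu}\min_{1\le\tau\le Q}\langle\tau\theta\rangle\to0\qquad(Q\to\infty),$$
where $\tau$ ranges over integers. We use three classical facts [11]. Almost every $\theta$ is nonsingular. For $\nu=1$, nonsingular means irrational. If $\theta$ is nonsingular, then $1,\theta_1,\ldots,\theta_\nu$ are rationally independent.

### B. System Model and Objectives

The interconnection of [1] is
$$
\begin{aligned}
x_{k+1}&=A_Gx_k+B_{G1}w_k+B_{G2}q_k+B_{G3}d_k,\\
v_k&=C_{G1}x_k+D_{G12}q_k+D_{G13}d_k,\\
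p_k&=C_{G2}x_k+D_{G21}w_k+D_{G22}q_k+D_{G23}d_k,\\
e_k&=C_{G3}x_k+D_{G31}w_k+D_{G32}q_k+D_{G33}d_k,
\end{aligned}\tag{1}
$$
with perturbation $q=\Delta_{\rm U}(p)$ and network $w_k=\Delta_{\rm NN}(v_k)$ given by
$$h_k^0=v_k,\qquad h_k^l=\phi(W_lh_k^{l-1}+b_l)\quad(1\le l\le N),\qquad w_k=h_k^N.\tag{2}$$
The activation is slope-restricted in $[0,1]$, and $\phi(0)=0$. Write $b$ for the stacked bias.

Fix a stable LTI filter $\Psi$ with state $\psi$, where $\psi_0=0$, and output $r=\Psi(p,q)$. Fix a symmetric matrix $M$, which may be a nonnegative combination of several multipliers. The prefix $\delta$ denotes the difference of two signals.

**Definition 1.** A causal $\Delta_{\rm U}$ with $\Delta_{\rm U}(0)=0$ is *admissible* if any two of its input–output pairs satisfy
$$\sum_{k=0}^n\rho^{-k}\,\delta r_k^{\mathsf T}M\,\delta r_k\ge0\qquad(n\ge0),\tag{3}$$
and the loop has a unique solution for every $x_0$ and $d$, also when $b$ is replaced by a sequence. Unless stated otherwise, $\rho=1$.

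Well-posedness is automatic if $\Delta_{\rm U}$ is strictly causal. It is also automatic if $D_{G12}=0$ and $D_{G22}=0$, as in all the examples of [1].

Let $\zeta=(x,\psi)$ and $\eta=(\zeta,q,d,h^1,\ldots,h^N)$. Through (1) and the filter, $h^0$, $r$, $e$, and the next state $\zeta^+$ are linear functions of $\eta$.

**Definition 2.** The loop is *certified* if there are $P\succ0$, diagonal $\Lambda_l\succeq0$, and $\gamma,\varepsilon>0$ such that, for all $\eta$,
$$
(\zeta^+)^{\mathsf T}P\zeta^+-\zeta^{\mathsf T}P\zeta+r^{\mathsf T}Mr+|e|^2-\gamma|d|^2
+2\sum_{l=1}^N(h^l)^{\mathsf T}\Lambda_l(W_lh^{l-1}-h^l)\le-\varepsilon|\eta|^2 .\tag{4}
$$

This is the full-order LMI of [1, Thm. 1], and the reduced conditions of [1] imply it. We seek the largest possible growth of $|x_k|$ in a certified loop, over all admissible time-invariant perturbations.

## III. Peak Bounds for Time-Invariant Operators

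### A. Constant Inputs

The Landau constants are
$$\mathcal L_n=\sum_{j=0}^n\alpha_j^2,\qquad \alpha_j=4^{-j}\binom{2j}{j}.$$
They satisfy $\mathcal L_n\sim\pi^{-1}\log n$ and $\mathcal L_n\le1+\pi^{-1}(1+\log n)$ for $n\ge1$.

**Theorem 1 (Nonlinear Landau bound).** *If $H\in\mathcal H$ and $u_k=\bar u$ for all $k\ge0$, then*
$$|(Hu)_n|\le\mathcal L_n|\bar u|.$$
*The constant is optimal for every $n$.*

The LTI case, including optimality, is due to Landau [9]. Our proof compares a signal with its shifts, which is the mechanism behind Zames–Falb multipliers [12], [13]. It works because Landau's weight $|1-e^{i\omega}|$ is such a multiplier.

### B. Arbitrary Inputs

Fix $n$ and an input with $\|u\|_{[n]}>0$. Define
$$D(\tau)=\|u-S^\tau u\|_{[n]},\qquad \mathcal N(R)=\#\{\tau\ge0:D(\tau)<R\}.$$
Thus $\mathcal N(R)$ counts approximate periods at accuracy $R$. For $0<R\le\|u\|_{[n]}$ it lies between $1$ and $n+1$. Put
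$$R_j=2^{-j}\|u\|_{[n]},\qquad \sigma_j=R_j/\sqrt{\mathcal N(R_j)}\qquad(j\ge0).$$

**Theorem 2 (Peaks and approximate periods).** *For every such $u$ and $n$,*
$$\frac14\Big(\sum_j\sigma_j^2\Big)^{1/2}\le\sup_{H\in\mathcal H}|(Hu)_n|\le\frac52\sum_j\sigma_j .$$
*The ratio of the two bounds is at most $C\sqrt{\log(n+2)}$, with $C$ absolute.*

The upper bound is a chaining argument in the tradition of entropy bounds under increment conditions [14].

**Corollary 1.** *Let $H\in\mathcal H$.*

1. *If $u$ is periodic, then $|(Hu)_n|=O(\log n)$.*
2. *If $u_k=\bar u(k\theta)$ with $\bar u$ Lipschitz on $\mathbb T^\nu$, then $|(Hu)_n|=O(n^{\nu/(2\nu+4)})$.*
3. *If $\theta$ is singular, the bound in part 2 improves to $o(n^{\nu/(2\nu+4)})$.*

## IV. Finite-Dimensional Systems Attaining the Bounds

A finite-dimensional LTI system of finite gain maps bounded inputs to bounded outputs. Two nonlinear states suffice to destroy this property. Let
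$$\chi(u)=\sin^2\big(\tfrac\pi2\min\{|u|,1\}\big)$$
and consider
$$a_{k+1}=a_k+\chi(u_k),\qquad s_{k+1}=\min\{s_k+1-\chi(u_k),\,a_{k+1}\},\qquad a_0=s_0=0.\tag{5}$$
The state $s_k$ is a change-point statistic of CUSUM type [15]. It measures how far the past of $\chi(u)$ is from an exact step. The sum $t_k=a_k+s_k$ serves as a clock, whose sensitivity to the input is at most of order $\sqrt{s_k}$. A clean step therefore permits a precisely timed output.

Set $L_1=16$, $T_m=L_m^2$, and $L_{m+1}=T_m$. With $\log^+=\max\{\log,0\}$, define
$$y_k=\sum_{m\ge1}\log^+\frac{T_m}{4\,(L_m+|t_k-T_m|+|s_k|)} .\tag{6}$$

**Theorem 3 (Unbounded step response).** *Equations (5)–(6) define a two-state system $H_{\log}$ of gain at most $44$. If $|u_k|\ge1$ for all $k$, then*
$$(H_{\log}u)_{T_m}=\tfrac12\log T_m-\log4 .$$

For an oscillating input, adding a resonator makes the clock accurate to a single time step. Let $\Omega=\operatorname{diag}(e^{2\pi i\theta_1},\ldots,e^{2\pi i\theta_\nu})$.

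**Theorem 4 (Power growth).** *Let $\theta\in\mathbb R^\nu$ be nonsingular, let $\mu>0$, and let $u^\circ$ take values in $\mathbb C^\nu$. Suppose that, for all large $k$, $|u_k^\circ|\ge1$ and every entry of $\Omega^{-k}u_k^\circ/|u_k^\circ|$ has real part at least $\mu$.*

*Then there are a $(2\nu+2)$-state system $H_\theta$ of finite gain and integers $Q_m\to\infty$ such that, with $T_m=\lceil Q_m^{1+2/\nu}\rceil$,*
$$(H_\theta u^\circ)_{T_m}\ge\tfrac12\sqrt{Q_m},\qquad \|H_\theta u\|_{[T_m]}\le\sqrt{2Q_m}\quad\text{for every }u.\tag{7}$$

Note that $\sqrt{Q_m}\sim T_m^{\nu/(2\nu+4)}$. For the pure tones $u_k^\circ=\Omega^k\mathbf 1$, the rate in Corollary 1(2) is therefore attained along a subsequence *if and only if* $\theta$ is nonsingular.

## V. Growth Rates of Certified Feedback Systems

### A. Upper Bounds

We treat the bias as an input that is switched on at time zero. Let $\Lambda=\operatorname{diag}(\Lambda_1,\ldots,\Lambda_N)$, and fix $\beta>0$ with $\beta\ge\|\Lambda\|^2/\varepsilon$.

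**Lemma 1.** *Let the loop be certified and $\Delta_{\rm U}$ admissible. Any two trajectories, with possibly different bias sequences, satisfy*
$$\|\delta e\|_{[n]}^2+\varepsilon\|\delta x\|_{[n]}^2\le\gamma\|\delta d\|_{[n]}^2+\beta\|\delta b\|_{[n]}^2+\|P\|\,|\delta x_0|^2.\tag{8}$$
*If $\Delta_{\rm U}$ is time invariant and $x_0=0$, the map $(\sqrt\gamma\,d,\sqrt\beta\,b)\mapsto(e,\sqrt\varepsilon\,x)$ belongs to $\mathcal H$.*

From now on the bias is constant.

**Theorem 5 (Upper bounds).** *Let the loop be certified, and let $\Delta_{\rm U}$ be admissible and time invariant.*

1. *If $d_k=\bar d$ is constant, then*
$$\big(|e_k|^2+\varepsilon|x_k|^2\big)^{1/2}\le\mathcal L_k\big(\gamma|\bar d|^2+\beta|b|^2\big)^{1/2}+\|P\|^{1/2}|x_0|.$$
*If (3) also holds with some $\rho<1$, all state trajectories converge to a common point.*
2. *If $d$ is periodic, then $|x_k|=O(\log k)$.*
3. *If $d_k=\bar d(k\theta)$ with $\bar d$ Lipschitz on $\mathbb T^\nu$, then $|x_k|=O(k^{\nu/(2\nu+4)})$. For singular $\theta$, $O$ can be replaced by $o$.*

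### B. Sharpness in Every Nondegenerate Loop

**Assumption 1.** There is $\epsilon_0>0$ such that every operator of gain at most $\epsilon_0$ satisfies (3) with $\rho=1$. In addition, $D_{G12}=0$ and $B_{G2}\ne0$.

The *nominal loop* is the loop with $q=0$.

**Lemma 2.** *Let the loop be certified and satisfy Assumption 1.*

1. *There is $\kappa$ such that any two solutions of (1)–(2), with the same $x_0,b,d$ and arbitrary sequences $q,q'$, satisfy $\|\delta p\|_{[n]}\le\kappa\|\delta q\|_{[n]}$.*
2. *If $d_k=\bar d(k\theta)$ with $\bar d$ continuous on $\mathbb T^\nu$, the nominal loop has a trajectory $x_k=\bar x(k\theta)$, $p_k=\bar p(k\theta)$, with $\bar x,\bar p$ continuous. They are constant if $\bar d$ is.*

The worst-case growth depends on the signal $\bar p$ that the perturbation sees in this nominal steady state.

**Theorem 6 (Exact growth rates).** *Let the loop be certified and satisfy Assumption 1. Let $d_k=\bar d(k\theta)$ with $\bar d$ Lipschitz, and let $0<\epsilon_1\le\epsilon_0$.*

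1. *If $\bar p\equiv0$, then $x_k-\bar x(k\theta)\to0$ for every admissible perturbation and every $x_0$.*
2. *Suppose $\bar d$ is constant and $\bar p\ne0$. There is an admissible $(\dim x+2)$-state perturbation of gain at most $\epsilon_1$ such that, for every $x_0$,*
$$0<\limsup_{k\to\infty}\frac{|x_k|}{\log k}<\infty .$$
3. *Suppose $\theta$ is nonsingular and the indices of the nonzero Fourier coefficients of $\bar p$ span $\mathbb R^\nu$. There is an admissible finite-dimensional time-invariant perturbation of gain at most $\epsilon_1$ such that, for every $x_0$,*
$$0<\limsup_{k\to\infty}\frac{|x_k|}{k^{\nu/(2\nu+4)}}<\infty .$$

For $\nu=1$, part 3 requires only that $\theta$ be irrational and $\bar p$ nonconstant. The exponent is then $1/6$.

## VI. Implications and Limitations of Theorems 5 and 6

Under Assumption 1 and constant forcing, a certified loop has bounded trajectories for all admissible time-invariant perturbations if and only if $\bar p=0$. Thus the hypothesis $\rho<1$ in [1, Thm. 3] cannot be removed, even for small, finite-dimensional, time-invariant perturbations. When $\rho<1$, time invariance supplies the convergent trajectory that is an additional assumption in [1, Sec. VI].

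The certificate nevertheless gives a useful overshoot bound at $\rho=1$. For $b=0$, $x_0=0$, and a step $\bar d$, Theorem 5 yields $|e_k|<5.8\sqrt\gamma\,|\bar d|$ during the first $10^6$ steps. The energy estimate (8) alone gives $1000\sqrt\gamma\,|\bar d|$.

**Remark 1 (Time invariance and nonlinearity).** The energy estimate is sharp in order for time-varying operators. Set $y_{2^{m+1}}=2^{-m/2}\sum_{2^m\le j<2^{m+1}}u_j$, and let all other outputs be zero. This operator has gain one, and its step response equals $\sqrt{k/2}$ at $k=2^{m+1}$. For LTI operators, modulation reduces each sinusoid to a step, so finitely many tones give $O(\log k)$. The intermediate exponents are therefore a nonlinear phenomenon.

**Remark 2 (Scope).** The lower bounds describe rare excursions, since (8) keeps the time average of $|x_k|^2$ bounded. The extremal perturbations contain integrators and are tuned to the loop. We do not close the $\sqrt{\log n}$ gap of Theorem 2 for general inputs, or decide whether one state suffices in Theorem 3.

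## VII. Examples

The following conclusions hold for every network for which the stated loop is certified.

### A. Scalar Plant

Instance 1 of [1] has
$$x_{k+1}=-0.5x_k+\mathbf 1^{\mathsf T}\Delta_{\rm NN}(x_k)+0.5q_k+0.4d_k,\qquad p_k=2.5x_k+0.6d_k.$$
With $\psi_{k+1}=-0.3\psi_k+1.3p_k$, its two IQCs are
$$\|\delta\psi+\delta q\|_{[n]}\le2\|\delta p\|_{[n]},\qquad 1.7\|\delta q\|_{[n]}\le\|0.5\,\delta p-0.3\,\delta q\|_{[n]}.$$
The map $p\mapsto\psi$ has gain $13/7$, so Assumption 1 holds with $\epsilon_0=1/7$.

If $d=0$ and $\mathbf 1^{\mathsf T}\Delta_{\rm NN}(0)\ne0$, then $\bar p=2.5\bar x\ne0$. An admissible three-state perturbation then makes every trajectory unbounded.

Now let $d_k=c\sin(2\pi k\theta)$, with $c\ne0$ and $\theta$ irrational. If $\bar p$ were constant, then $\bar x=0.4\bar p-0.24\bar d$. The phases $0$ and $1/2$ would have the same state and input, hence the same next state. This would force $\sin2\pi\theta=0$. So $\bar p$ is nonconstant, and the worst-case growth is exactly $k^{1/6}$.

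### B. Docking Case Study

The IQC in the docking example of [1] allows every operator of gain at most $0.05$, and Assumption 1 holds. At a nominal equilibrium, the relative velocities and the net along-track force vanish. Hence $\bar p_2=-\bar d_2$, and any constant disturbance with $\bar d_2\ne0$ gives logarithmic worst-case growth over the IQC class. The static gain errors actually modeled in [1] also satisfy (3) with $\rho<1$, so their trajectories converge.

## VIII. Conclusion

With time-invariant uncertainty and $\rho=1$, an incremental certificate gives a sharp growth law for individual trajectories. Landau's constants govern constant forcing, and simultaneous Diophantine approximation governs quasi-periodic forcing. The resulting rates occur in every certified loop that meets the conditions of Theorem 6, whatever the size of its network.

## Appendix I. Omitted Proofs for Section III

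We repeatedly bound a gain by differentiating along a segment $u+\lambda\dot u$. A dot denotes $d/d\lambda$. Every signal considered is Lipschitz in $\lambda$ at each fixed time. It therefore suffices to prove $\|\dot y\|_{[n]}\le\Gamma\|\dot u\|_{[n]}$ for almost every $\lambda$, and integrate.

### A. Proof of Theorem 1

For $0<\lambda<1$, write
$$\Phi_\lambda=(I-\lambda S)^{1/2}=I-\sum_{j\ge1}\beta_jS^j.$$
The binomial series shows that the $\beta_j$ are positive and decreasing, with sum $1-\sqrt{1-\lambda}$. Hence
$$c_\tau:=\beta_\tau-\sum_{j\ge1}\beta_j\beta_{j+\tau}\ge\beta_\tau\Big(1-\sum_{j\ge1}\beta_j\Big)\ge0\qquad(\tau\ge1).$$
Since $S$ is an isometry, expanding the square gives, for $u\in\ell_2$,
$$
\begin{aligned}
\|\Phi_\lambda u\|^2&=\Big(1+\sum_j\beta_j^2\Big)\|u\|^2-2\sum_{\tau\ge1}c_\tau\sum_ku_k^{\mathsf T}(S^\tau u)_k\\
&=(1-\lambda)\|u\|^2+\sum_{\tau\ge1}c_\tau\|u-S^\tau u\|^2 .
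\end{aligned}
$$
Replacing $u$ by $Hu$ increases no term in the last line. Thus $\|\Phi_\lambda Hu\|\le\|\Phi_\lambda u\|$.

Now let $u$ be any sequence. Define $u'$ by requiring $\Phi_\lambda u'$ to equal $\Phi_\lambda u$ through time $n$ and to vanish afterwards. Since $\Phi_\lambda^{-1}$ is causal and bounded, $u'\in\ell_2$ and $u'=u$ through time $n$. By causality,
$$\|\Phi_\lambda Hu\|_{[n]}=\|\Phi_\lambda Hu'\|_{[n]}\le\|\Phi_\lambda u'\|=\|\Phi_\lambda u\|_{[n]} .$$
The two ends involve finitely many coefficients, so the inequality extends to $\lambda=1$.

We have $\Phi_1^{-1}=\sum_j\alpha_jS^j$, and $(\Phi_1u)_j=\alpha_j\bar u$ for the constant input. By Cauchy–Schwarz,
$$|(Hu)_n|=\Big|\sum_{j=0}^n\alpha_{n-j}(\Phi_1Hu)_j\Big|\le\sqrt{\mathcal L_n}\,\|\Phi_1u\|_{[n]}=\mathcal L_n|\bar u| .$$

For optimality, we recall Landau's example. The polynomial $K(z)=\sum_{j\le n}\alpha_jz^j$ has strictly decreasing positive coefficients, so it has no zero in the closed unit disk. Therefore $z^nK(1/z)/K(z)$ is a stable all-pass filter in the delay variable $z$. Since $K(z)^2=(1-z)^{-1}+O(z^{n+1})$, its step response at time $n$ is the coefficient of $z^n$ in $z^nK(1/z)K(z)$. This equals $\mathcal L_n$. ∎

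### B. Proof of Theorem 2

Write $\mathcal N_j=\mathcal N(R_j)$.

**Upper bound.** Let $y=Hu$, and let $A_j$ be the average of the $\mathcal N_j$ shifts $S^\tau$ with $D(\tau)<R_j$. Time invariance gives $\|(I-A_j)y\|_{[n]}\le R_j$. Cauchy–Schwarz gives $|(A_jy')_n|\le\mathcal N_j^{-1/2}\|y'\|_{[n]}$ for every $y'$. In particular, $|(A_0y)_n|\le\sigma_0$.

The averages commute, so
$$A_{j+1}-A_j=A_{j+1}(I-A_j)-A_j(I-A_{j+1}).$$
Consequently
$$|(A_{j+1}y-A_jy)_n|\le2\sigma_{j+1}+\tfrac12\sigma_j.$$
For $\tau\ge1$, $D(\tau)$ is at least the norm of the first nonzero entry of $u$. Hence $A_j=I$ for large $j$, and summation proves the bound.

**Lower bound.** Put $\Sigma=(\sum_j\sigma_j^2)^{1/2}$ and $g_j=\sigma_j/(\Sigma\sqrt{\mathcal N_j})\le1$. Let $F:[0,\infty)\to\mathbb R$ be continuous, zero on $[R_1,\infty)$, and of slope $-g_j$ on $(R_{j+2},R_{j+1})$. Then
$$F(0)=\sum_jg_jR_j/4=\Sigma/4 .$$
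For an input $u'$, define its history $u'^{(k)}=(u'_k,\ldots,u'_0,0,\ldots)\in\ell_2$. Set
$$\ell_k=\|u'^{(k)}-u^{(n)}\|,\qquad (Hu')_k=F(\ell_k).$$
Since $F(R_0)=0$, this operator is time invariant and $H0=0$. Also $(Hu)_n=\Sigma/4$.

Deleting the first $\tau$ entries of a sequence is a contraction, and it sends $u'^{(k+\tau)}$ to $u'^{(k)}$. The triangle inequality therefore gives $D(\tau)\le\ell_k+\ell_{k+\tau}$. Comparing with the earliest $k$ for which $\ell_k<R_{j+1}$, we see that there are at most $\mathcal N_j$ such indices.

Along a segment of inputs, $|\dot\ell_k|\le\|\dot u\|_{[k]}$. The derivative of $F(\ell_k)$ vanishes almost everywhere on the set where $\ell_k\in\{0,R_1,R_2,\ldots\}$. Thus, for every horizon $n'$, almost everywhere,
$$\|\dot y\|_{[n']}^2\le\sum_j\mathcal N_jg_j^2\,\|\dot u\|_{[n']}^2=\|\dot u\|_{[n']}^2 .$$
Hence $H\in\mathcal H$.

**Ratio.** Let $J=\lceil\frac12\log_2(n+1)\rceil$. Then $\sum_{j>J}\sigma_j\le R_J\le\sigma_0$, so $\sum_j\sigma_j\le(1+\sqrt{J+1})\Sigma$. ∎

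### C. Proof of Corollary 1

By scaling, assume $|u_k|\le1$ and, in parts 2 and 3, $|\bar u(\varphi)-\bar u(\varphi')|\le\langle\varphi-\varphi'\rangle$. Then $R_0\le\sqrt{n+1}$. The case $R_0=0$ is trivial.

**Part 1.** If the period is $T$, then $D(lT)^2\le lT$. Hence $\mathcal N(R)\ge R^2/T$ and $\sigma_j\le\min\{R_j,\sqrt T\}$. These terms sum to $O(\log n)$.

**Part 2.** We have
$$D(\tau)^2\le\tau+(n+1)\langle\tau\theta\rangle^2.\tag{9}$$
For $0<R\le R_0$, put $X=R^2/2$ and
$$K=\big\lceil\sqrt{(n+1)/X}\,\big\rceil\le2\sqrt{(n+1)/X}.$$
Divide $\mathbb T^\nu$ into $K^\nu$ equal cubes. One cube contains $k\theta$ for at least $X/K^\nu$ integers $0\le k<X$. Subtracting the smallest of them gives equally many $\tau\in[0,X)$ with $\langle\tau\theta\rangle\le1/K$. By (9), each has $D(\tau)<R$.

With $R_*=(n+1)^{\nu/(2\nu+4)}$, it follows that $\mathcal N(R)\ge C^{-1}(R/R_*)^{\nu+2}$. Thus
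$$\sigma_j\le\min\{R_j,\;CR_*(R_*/R_j)^{\nu/2}\}.\tag{10}$$
Summing the two geometric series gives $O(R_*)$.

**Part 3.** Let $D_*=\min_{\tau\ge1}D(\tau)$. For fixed $\epsilon>0$, apply singularity with $Q=\lfloor\epsilon R_*^2\rfloor$. Since $n+1=R_*^{2+4/\nu}$, inequality (9) gives $D_*^2\le(\epsilon+o(1))R_*^2$. Hence $D_*=o(R_*)$.

The function $D$ is subadditive, so $\mathcal N(R)\ge R/D_*$ and $\sigma_j\le\sqrt{R_jD_*}$. Use this when $R_j\le YR_*$, and (10) otherwise:
$$\sum_j\sigma_j\le C\sqrt{YR_*D_*}+CR_*Y^{-\nu/2}.$$
Divide by $R_*$, let $n\to\infty$, and then let $Y\to\infty$. ∎

## Appendix II. Omitted Proofs for Section IV

We use the discrete weighted Hardy inequality [16], [17]. For nonnegative sequences $c,g,f$,
$$\sum_kg_k^2\Big(\sum_{j<k}c_jf_j\Big)^2\le4B\sum_jf_j^2,\qquad B=\sup_n\Big(\sum_{j<n}c_j^2\Big)\Big(\sum_{k\ge n}g_k^2\Big).\tag{11}$$

We also need three properties of (5), valid for every input. Write $\chi_k=\chi(u_k)$ and $c_k=\sqrt{\chi_k(1-\chi_k)}$.

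**(P1)** The sequences $a$ and $s$ are nondecreasing, $0\le s_k\le a_k$, and $\sum_{j<k}c_j^2\le s_k$. Indeed, $s_k\le a_k$ gives
$$s_{k+1}-s_k\ge\min\{1-\chi_k,\chi_k\}\ge c_k^2.$$

**(P2)** We have $0\le t_{k+1}-t_k\le1$. The increment equals one whenever $s_{k+1}<a_{k+1}$, since the first term then attains the minimum in (5).

**(P3)** Along a segment of inputs, almost everywhere,
$$|\dot t_k|+|\dot s_k|\le3\pi\sum_{j<k}c_j|\dot u_j|.$$
Indeed, $|\dot\chi_j|\le\pi c_j|\dot u_j|$. Induction in (5) bounds both $|\dot a_k|$ and $|\dot s_k|$ by $\sum_{j<k}|\dot\chi_j|$.

### A. Proof of Theorem 3

The $m$th summand of (6) is supported in
$$\mathcal K_m=\{(t,s):|t-T_m|+|s|\le T_m/4\}.$$
These sets are disjoint, locally finite, and avoid the origin. The summands are uniformly Lipschitz, so (5)–(6) is a two-state system. If $|u_k|\ge1$ for all $k$, then $t_k=k$ and $s_k=0$, which gives the stated output.

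For an arbitrary input, put
$$g_k=(L_m+|t_k-T_m|+s_k)^{-1}\quad\text{if }(t_k,s_k)\in\mathcal K_m,$$
and put $g_k=0$ outside these sets. By (P3),
$$|\dot y_k|\le3\pi g_k\sum_{j<k}c_j|\dot u_j|.$$

Fix $n$. On $\mathcal K_m$ we have $a=t-s\ge3T_m/4>s$. By (P2), the values of $t_k$ at distinct visits to $\mathcal K_m$ differ by at least one. The visits at times $k\ge n$ therefore contribute at most
$$2\sum_{i\ge0}(L_m+s_n+i)^{-2}\le\frac4{L_m+s_n}$$
to $\sum_{k\ge n}g_k^2$.

Such visits require $T_m\ge4s_n$. Let $m_0$ be the first index satisfying this inequality. Then $L_{m_0+i}\ge4^is_n$ for $i\ge1$, so
$$s_n\sum_{k\ge n}g_k^2\le4\sum_{i\ge0}4^{-i}=\frac{16}3 .$$
By (P1) and (11), the gain is at most $6\pi\sqrt{16/3}<44$. ∎

### B. Proof of Theorem 4

**Construction.** Let $\operatorname{sat}(u)=u/\max\{1,|u|\}$. Add to (5) the resonator
$$z_{k+1}=\Omega\big(z_k+\chi(u_k)\operatorname{sat}(u_k)\big),\qquad z_0=0\in\mathbb C^\nu .$$
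Mark the states generated by $u^\circ$ with a circle. Since $\chi(u_k^\circ)=1$ for large $k$, the quantity $|t_k^\circ-k|+s_k^\circ$ is bounded. Moreover,
$$\Omega^{-k}z_k^\circ=\sum_{j<k}\Omega^{-j}\chi(u_j^\circ)\operatorname{sat}(u_j^\circ),$$
so every entry of $z_k^\circ$ has modulus at least $\mu k/2$ for large $k$.

Nonsingularity gives $c'>0$ and integers $Q_m\to\infty$ with $\langle\tau\theta\rangle\ge c'Q_m^{-1/\nu}$ for $1\le\tau\le Q_m$. Put $Z_m=2\mu c'\sqrt{T_mQ_m}$. Using $|e^{2\pi i\varphi}-1|\ge4\langle\varphi\rangle$, we obtain, for large $m$,
$$|(\Omega^\tau-I)z_{T_m}^\circ|\ge2\mu c'T_mQ_m^{-1/\nu}\ge Z_m\qquad(1\le\tau\le Q_m).\tag{12}$$
Pass to a subsequence on which (12) holds and
$$Z_m\ge Q_m,\qquad Q_{m+1}\ge2Q_m,\qquad T_{m+1}\ge2T_m,\qquad |t_{T_m}^\circ-T_m|+s_{T_m}^\circ\le Q_m/10.$$
Define
$$y_k=\sum_m\sqrt{Q_m}\,\max\Big\{0,\;1-5\frac{|t_k-T_m|+|s_k|}{Q_m}-5\frac{|z_k-z_{T_m}^\circ|}{Z_m}\Big\}.$$
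The closed support $\mathcal K_m$ of the $m$th summand lies in $\{0.8T_m\le t\le1.2T_m\}$. These sets are disjoint and avoid the origin, and the summands are uniformly Lipschitz. We obtain a $(2\nu+2)$-state system satisfying the first inequality in (7).

**Each support is visited at most once.** Suppose some input visits $\mathcal K_m$ at times $k$ and $k+\tau$, where $\tau\ge1$. For $k\le j\le k+\tau$, (P1) gives
$$s_j\le Q_m/5<T_m-Q_m/5\le a_j.$$
By (P2), $\tau=t_{k+\tau}-t_k\le2Q_m/5$. The resonator satisfies $|z_{k+\tau}-\Omega^\tau z_k|\le\tau$. Hence
$$|(\Omega^\tau-I)z_{T_m}^\circ|\le2Z_m/5+\tau\le4Z_m/5,$$
contradicting (12).

Since $t_k\le k$, only $\mathcal K_1,\ldots,\mathcal K_m$ can be visited by time $T_m$. Therefore $\|y\|_{[T_m]}^2\le\sum_{i\le m}Q_i\le2Q_m$, which completes (7).

**Finite gain.** The derivative of $\chi_j\operatorname{sat}(u_j)$ has norm at most $(\pi+1)\sqrt{\chi_j}\,|\dot u_j|$. At a visit to $\mathcal K_m$, this bound and (P3) give
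$$|\dot y_k|\le\frac C{\sqrt{Q_m}}\sum_{j<k}c_j|\dot u_j|+\frac C{\sqrt{T_m}}\sum_{j<k}\sqrt{\chi_j}\,|\dot u_j| .$$
At all other times $\dot y_k=0$.

Apply (11) to the two terms separately. A visit to $\mathcal K_m$ at a time $k\ge n$ requires $s_n\le Q_m$ and $a_n\le2T_m$. Also $\sum_{j<n}\chi_j=a_n$. Since each support is visited at most once, the two constants $B$ are at most
$$\sup_n\,s_n\!\!\sum_{m:\,Q_m\ge s_n}\!\!Q_m^{-1}\le2,\qquad \sup_n\,a_n\!\!\sum_{m:\,2T_m\ge a_n}\!\!T_m^{-1}\le4 .$$
These bounds do not depend on the input, so the gain is finite. ∎

## Appendix III. Omitted Proofs for Section V

### A. Proof of Lemma 1

We adapt the dissipation argument of [1]. Take two solutions of (1)–(2), with arbitrary $q,q'$. The slope restriction gives
$$(\delta h^l)^{\mathsf T}\Lambda_l(W_l\delta h^{l-1}+\delta b_l-\delta h^l)\ge0.$$
Apply (4) to their difference and use $2\delta h^{\mathsf T}\Lambda\delta b\le\varepsilon|\delta h|^2+\beta|\delta b|^2$, where $h=(h^1,\ldots,h^N)$. With $V_k=\delta\zeta_k^{\mathsf T}P\delta\zeta_k$, this yields
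$$V_{k+1}-V_k+\delta r_k^{\mathsf T}M\delta r_k+|\delta e_k|^2+\varepsilon\big(|\delta\zeta_k|^2+|\delta q_k|^2\big)\le\gamma|\delta d_k|^2+\beta|\delta b_k|^2.\tag{13}$$
Summation and (3) prove (8).

Let $x_0=0$. Zero bias and disturbance produce the zero trajectory. If $\Delta_{\rm U}$ is time invariant, delaying all signals of a trajectory, including $b$, gives another trajectory. Uniqueness then gives time invariance of the closed-loop map. ∎

### B. Proof of Theorem 5

For $x_0=0$, the bounds follow from Lemma 1, Theorem 1, and Corollary 1. By (8), changing the initial state adds to $(e,\sqrt\varepsilon x)$ a sequence of $\ell_2$ norm at most $\|P\|^{1/2}|x_0|$.

Suppose $d$ is constant and $\rho<1$. Choose $\lambda\in[\rho,1)$ with $(1-\lambda)\|P\|\le\varepsilon$. Summation by parts shows that (3) also holds with $\lambda$ in place of $\rho$.

Compare the trajectory from $x_0=0$ with its one-step delay. Then $V_0=0$, and $\delta b_k$ and $\delta d_k$ vanish for $k\ge1$. By (13),
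$$V_{k+1}-\lambda V_k+\delta r_k^{\mathsf T}M\delta r_k\le C\,\mathbf 1_{\{k=0\}}.$$
Multiplying by $\lambda^{-k}$ and summing gives $V_{n+1}\le C\lambda^n$. Hence $|x_{n+1}-x_n|$ decays geometrically, and this trajectory converges. By (8), all others have the same limit. ∎

### C. Proof of Lemma 2

**Part 1.** Write $\delta r=\Psi(\delta p,0)+\Psi(0,\delta q)$. The zero operator satisfies (3), and $\Psi$ is stable. Hence
$$\sum_{k\le n}\delta r_k^{\mathsf T}M\delta r_k\ge-C\big(\|\delta p\|_{[n]}+\|\delta q\|_{[n]}\big)\|\delta q\|_{[n]} .$$
Let $E^2=\|\delta\zeta\|_{[n]}^2+\|\delta q\|_{[n]}^2$. Since the network is Lipschitz, $\|\delta p\|_{[n]}\le CE$. Summing (13) gives $\varepsilon E^2\le CE\|\delta q\|_{[n]}$, which proves the claim.

**Part 2.** This is the usual steady-state construction for convergent systems [3]. The nominal loop has state $x$ alone, so (8) can be restarted at any time. For two nominal trajectories with the same input, the tails $E_k=\sum_{j\ge k}|\delta x_j|^2$ satisfy
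$$E_k\le C|\delta x_k|^2=C(E_k-E_{k+1}).$$
Thus $|\delta x_k|\le C\lambda^k|\delta x_0|$ for some $\lambda<1$, uniformly in $d$.

Let $X_n(\varphi)$ be the state at time zero when the nominal loop starts from the origin at time $-n$, with input $\bar d(\varphi+k\theta)$. Each $X_n$ is continuous, and $|X_{n+1}-X_n|\le C\lambda^n$ uniformly. One step of the loop maps $X_n(\varphi)$ to $X_{n+1}(\varphi+\theta)$. The uniform limit $\bar x$ therefore defines the required trajectory, and (1)–(2) define $\bar p$. ∎

### D. Proof of Theorem 6

By (8), changing $x_0$ changes $x_k$ by $o(1)$. We may therefore take $x_0=\bar x(0)$.

**Part 1.** Since $\Delta_{\rm U}(0)=0$, the nominal steady state is a trajectory for every admissible perturbation.

For parts 2 and 3, Theorem 5 gives the upper bounds. Fix a unit vector $\bar q$ with $B_{G2}\bar q\ne0$. Our perturbations take values in $\mathbb R\bar q$. Since $D_{G12}=0$ and $d$ is bounded, (1) then gives
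$$|q_k|\le C(1+|x_k|+|x_{k+1}|).$$
It suffices to prove the lower bounds for $q$. Both perturbations will be strictly causal, so they are admissible once their gain is at most $\epsilon_0$.

**Part 2.** We cancel the feedback with an internal model, as in [18]. Start a copy of (1)–(2) at $\bar x$, with the given constant bias and disturbance, and drive it by $q$. Let $\hat Gq$ be its $p$-output minus $\bar p$.

In the coordinate $x-\bar x$, this model has Lipschitz equations that vanish at the origin. By Lemma 2, its gain is at most $\kappa$. Define $q=\Delta_{\rm U}(p)$ by
$$q=\epsilon\,\bar q\;H_{\log}\big((p-\hat Gq)/|\bar p|\big).$$
Since $H_{\log}$ is strictly causal, this is a $(\dim x+2)$-state system. Theorem 3 gives
$$\|\delta q\|_{[n]}\le\frac{44\epsilon}{|\bar p|}\big(\|\delta p\|_{[n]}+\kappa\|\delta q\|_{[n]}\big).$$
Its gain is therefore at most $\epsilon_1$ for small $\epsilon$.

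In the closed loop, the plant and its copy have the same initial state and inputs. Hence $p-\hat Gq\equiv\bar p$, and
$$|q_{T_m}|=\epsilon\big(\tfrac12\log T_m-\log4\big).$$

**Part 3.** Choose linearly independent $j_1,\ldots,j_\nu\in\mathbb Z^\nu$ such that some component $\bar p^{(i_l)}$ has a nonzero Fourier coefficient $\hat p_l$ at $j_l$. Let $J$ have rows $j_l^{\mathsf T}$, and put $\theta'=J\theta$. The adjugate of $J$ is an integer matrix, so
$$\langle\tau(\det J)\theta\rangle\le C\langle\tau\theta'\rangle.$$
If $\theta'$ were singular, $\theta$ would be too. Thus $\theta'$ is nonsingular.

Define a finite impulse response filter $\Phi$ by
$$(\Phi p)_k^{(l)}=\frac2{K\hat p_l}\sum_{\tau=0}^{K-1}e^{2\pi i\tau\theta'_l}\,p_{k-\tau}^{(i_l)},$$
where $p_k=0$ for $k<0$. Let $p_k^\circ=\bar p(k\theta)$ and $u^\circ=\Phi p^\circ$.

By Weyl's equidistribution theorem, averages of a continuous function along the rotation by $\theta$ converge uniformly to its mean. Apply this to $e^{-2\pi ij_l^{\mathsf T}\varphi}\,\bar p^{(i_l)}(\varphi)$. For a sufficiently large fixed $K$,
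$$\big|e^{-2\pi ik\theta'_l}(u_k^\circ)^{(l)}-2\big|\le1\qquad(k\ge K,\ 1\le l\le\nu).$$
Theorem 4 therefore applies to $\theta'$ and $u^\circ$, with $\mu=1/(3\sqrt\nu)$.

Let $\Gamma$ bound the gain of $H_{\theta'}\Phi$, and set $\Delta_{\rm U}=\epsilon\bar q\,H_{\theta'}\Phi$. In the closed loop, (7) gives $\|q\|_{[T_m]}\le\epsilon\sqrt{2Q_m}$. Lemma 2 then gives $\|p-p^\circ\|_{[T_m]}\le\kappa\epsilon\sqrt{2Q_m}$. Using (7) again,
$$|q_{T_m}|\ge\epsilon\big(\tfrac12-\sqrt2\,\Gamma\kappa\epsilon\big)\sqrt{Q_m}.$$
For small $\epsilon$, the bracket is positive and $\epsilon\Gamma\le\epsilon_1$. Since $\sqrt{Q_m}\sim T_m^{\nu/(2\nu+4)}$, the proof is complete. ∎
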